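# The Price of Distributional Invariance: Sharp latent dimensions for smooth encoders that cannot see the set size

Claude

*Autonomous unpublished manuscript*

## Abstract

Set encoders are often required to depend on a sample only through its empirical distribution. We determine what this requirement costs in latent dimension for two classes of smooth $d$-parameter models, with positive densities on a cube and a smooth positive prior. Encoders are assumed to be locally analytic, or smooth of constant rank. The generator is unrestricted and knows the set size $m$. Error is the expected total variation distance from the posterior predictive, averaged over a compact set of interior parameters.

The first class consists of *free* models, in which the parameter derivatives of the density, and those of the log-density, satisfy no affine relation. For each integer $r\ge1$, error $O(m^{-r-1/2})$ requires exactly $N_r=\binom{d+r}{r}-1$ coordinates if the encoder sees $m$. It requires exactly $N_r+N_{r-1}$ if the encoder is distributionally invariant. We also find the exact dimension needed to serve $L$ set sizes in fixed ratios. It is asymptotic to $\frac{2L}{L+1}N_r$ as $r\to\infty$.

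The second class consists of mixtures of known, overlapping components, and here the price is unbounded. An encoder that sees $m$ is lossless with $d$ coordinates, whereas an invariant encoder needs $dr$ coordinates to reach error $O(m^{-r-1/2})$.

## 1 Introduction

A representation of a sample should support the same predictions as the sample itself. Fishman, Gowri, Yin, Gootenberg and Abudayyeh [1] build *generative distribution embeddings* (GDEs) around this aim. An encoder compresses a set of observations to a vector, and a conditional generator turns that vector into a distribution. Their design rule is *distributional invariance*: neither reordering the sample nor duplicating all of it may change the embedding.

Two theorems support this rule. At each fixed set size, the empirical distribution is sufficient [1, Theorem 1]. Also, a smooth embedding of a $d$-dimensional model is asymptotically predictively sufficient in a reconstruction sense [1, Theorem 3]. Neither theorem says how fast the predictive error can vanish, or whether invariance is still harmless after compression to finitely many coordinates.

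We answer both questions for free models and overlapping mixtures, among encoders that are locally analytic or smooth of constant rank. Invariance has a cost, and telling the generator the set size does not remove it. The posterior predictive depends on both the empirical distribution and the set size. An invariant encoder must therefore keep the information needed at every size that the sample might have.

We compute the cost exactly, with matching upper and lower bounds. In free models, invariance asymptotically doubles the latent dimension. In overlapping mixtures, it turns a lossless $d$-dimensional representation into one whose dimension grows without bound as the required accuracy increases.

## 2 Setting and methods

### 2.1 A motivating example

Suppose each donor carries two cell types with known, distinct, smooth positive densities $q_0$ and $q_1$. A donor's cells follow $p_\theta=(1-\theta)q_0+\theta q_1$. Given a sample $S_m$ of $m$ cells, the law of the next cell is $p_{\bar\theta}$, where $\bar\theta$ is the posterior mean. One number is therefore a lossless summary.

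Duplicating the sample changes this number. In terms of the empirical distribution $P_m$,

$$\bar\theta\sim F_0(P_m)+m^{-1}F_1(P_m)+m^{-2}F_2(P_m)+\cdots .$$

An invariant encoder with $D$ coordinates can store $F_0,\dots,F_{D-1}$. The generator can estimate $F_D$ to within order $m^{-1/2}$, which leaves error $O(m^{-D-1/2})$. We prove that no regular invariant encoder with $D$ coordinates has a better rate.

### 2.2 Measuring predictive sufficiency

**Assumption 1.** The sample space is $\mathcal X=[0,1]^k$, and $\Theta\subset\mathbb R^d$ is bounded and open. The density $p_\theta(x)$ of $P_\theta$ is positive and jointly $C^\infty$ for $x\in\mathcal X$ and $\theta$ in a neighbourhood of $\overline\Theta$. The map $\theta\mapsto P_\theta$ is injective on $\overline\Theta$, and the Fisher information is nonsingular on $\Theta$. The prior probability density $\pi$ is positive and $C^\infty$ on $\Theta$.

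Fix a compact set $K\subset\Theta$ with nonempty interior. Let $S_m$ consist of $m$ independent draws from $P_\theta$, and let $p(\cdot\mid S_m)$ be the posterior predictive. For a statistic $T$, define

$$\operatorname{gap}_m(T)=\inf_{\mathcal G}\int_K\mathbb E_\theta\big\|p(\cdot\mid S_m)-\mathcal G(T(S_m))\big\|_{\rm TV}\,\pi(\theta)\,d\theta .$$

The infimum is over all measurable generators, chosen separately for each $m$. One choice is the conditional law of a new observation given $T$. Our lower bounds therefore also apply to the expected total variation distance between the two predictive laws compared in [1, Section 5.1].

**Definition 1.** The model is *free* if the following hold at every $\theta\in\Theta$.

- **(F1)** The functions $1$ and $\partial_\theta^\alpha\log p_\theta$, $|\alpha|\ge1$, are linearly independent.
- **(F2)** The functions $\partial_\theta^\alpha p_\theta$, $|\alpha|\ge1$, are linearly independent.

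The model is an *overlapping mixture* if $p_\theta=q_0+\sum_{a=1}^d\theta_a(q_a-q_0)$ on the open simplex, where the $q_a$ are smooth positive densities and the range of $(q_1/q_0,\dots,q_d/q_0)$ has nonempty interior.

### 2.3 Regular encoders

A Borel encoder can store the whole empirical distribution in one real number, so dimension bounds need a regularity condition.

Let $H$ be the dual of the Sobolev space $H^{k+4}((0,1)^k)$. It is a separable Hilbert space containing all probability measures on $\mathcal X$, and $x\mapsto\delta_x$ is $C^2$ into $H$. Put

$$\mathcal P=\{P\in H:P1=1\},\qquad H_0=\{u\in H:u1=0\}.$$

**Definition 2.** An *encoder* is a measurable map $\phi:\mathcal P\times\mathbb R\to\mathbb R^D$. It is *invariant* if it ignores its second argument $\varepsilon$. It is *regular at $\theta$* if, near $(P_\theta,0)$, it is either real analytic, or $C^\infty$ with $d_P\phi$ of constant rank. It is *regular* if this holds at some interior point of $K$.

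A smooth invariant encoder is regular at $\theta$ whenever the covariance in its central limit theorem is nonsingular there.

The mean-pooled pool–concat encoders of [1] are regular at any depth and width if their activations are analytic, such as $\tanh$. Indeed, each pooled vector has the form $Pf(\cdot,a)$, where $a$ collects the earlier pooled vectors and $a\mapsto f(\cdot,a)$ is analytic into $H^{k+4}$.

## 3 From one set size to many

The argument $\varepsilon$ lets us vary what the encoder knows about $m$. Fix distinct positive numbers $\lambda_1,\dots,\lambda_L$. We view $\phi(\cdot,M^{-1/2})$ as an encoder tuned to a scale $M$, which must serve the sizes $\lambda_1M,\dots,\lambda_LM$. Its error is

$$\Delta_m(\phi)=\max_{i\le L}\ \operatorname{gap}_m\Big(\phi\big(P_m,\sqrt{\lambda_i/m}\,\big)\Big).$$

When $L=1$, the encoder knows $m$. When $\phi$ is invariant, $\Delta_m(\phi)=\operatorname{gap}_m(\phi(P_m))$ for every $L$.

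Let $a_1=d$, $a_2=d(d+1)/2$, and $a_l=\binom{d+l-1}{l}-\binom{d+l-3}{l-2}$ for $l\ge3$. Define

$$n(r,L)=\begin{cases}\displaystyle\sum_{l=1}^r a_l\Big\lceil\frac{(r-l+1)L}{L+1}\Big\rceil&\text{for free models},\\[3mm] d\min(r,L)&\text{for overlapping mixtures}.\end{cases}\tag{1}$$

> **Proposition 1 (Informal statement of Theorem 1).** For these two classes, under Assumption 1, a regular encoder can achieve $\Delta_m=O(m^{-r-1/2})$ exactly when $D\ge n(r,L)$. With fewer coordinates, the error is at least of order $m^{-r+1/2}$. For invariant encoders, the threshold is $n(r,r)$.

For free models, we show in Appendix B.1 that

$$n(r,1)=N_r,\qquad n(r,r)=N_r+N_{r-1},\qquad \lim_{r\to\infty}\frac{n(r,L)}{N_r}=\frac{2L}{L+1}.\tag{2}$$

Thus two set sizes asymptotically cost a factor $4/3$, three cost $3/2$, and invariance costs $2$.

| Target error | $m^{-3/2}$ | $m^{-5/2}$ | $m^{-7/2}$ | $m^{-9/2}$ | $m^{-11/2}$ |
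|---|---|---|---|---|---|
| One size | 2 | 5 | 9 | 14 | 20 |
| Two sizes | 2 | 7 | 12 | 18 | 27 |
| Three sizes | 2 | 7 | 14 | 21 | 29 |
| Invariant | 2 | 7 | 14 | 23 | 34 |

*Table 1: Minimal latent dimension of a regular encoder in a free model with $d=2$.*

In the architecture of [1], the generator does not receive $m$ either. This creates a further barrier.

> **Proposition 2 (Informal statement of Theorem 2).** In a free model satisfying Assumption 1, a twice differentiable encoder–generator pair that never sees $m$ has error at least of order $1/m$, at any latent dimension. This order is attained with $D=d$.

## 4 Related work

Barankin and Katz [2] describe the minimal dimension of an exactly sufficient smooth statistic through a Jacobian rank. We use the same principle, but track the orders of all singular values as $m$ grows.

The closest upper bounds come from higher-order asymptotic sufficiency, developed by Michel, Suzuki and Matsuda [3–5]. Their statistic consists of the maximum likelihood estimate and derivatives of the log-likelihood. Expansions of predictive distributions are also classical [6, 7]. The first $r$ terms of the Laplace expansion involve log-likelihood derivatives up to order $2r-1$. Storing them takes $N_{2r-1}\sim2^dN_r$ coordinates. We reduce this to $N_r+N_{r-1}\sim2N_r$ and prove optimality among regular invariant encoders in free models.

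Lower bounds on the latent dimension of set networks concern universal approximation [8, 9] or particular neural process architectures [10]. Other work measures approximate sufficiency in bits or mutual information [11, 12]. Our bounds concern a fixed statistical model and allow any regular architecture.

Two recent papers study transfer across set sizes. Wehenkel et al. [13] show that training on sets of size at most two recovers a sufficient encoder when a finite-dimensional mean-pooled sufficient statistic exists. Jiang, Wang and Yang [14] study point estimation with Deep Sets. They show that the optimal decoder is within $O(1/m)$ of a size-independent map, and deduce first-order transfer. We determine the representation needed for transfer at every order, in models where no regular invariant encoder is lossless.

Two ingredients of our proofs are borrowed. The determinant argument in Lemma 2 is the standard one for multiple Laguerre polynomials of the second kind [15]. The integration by parts in Lemma 4 follows the idea of the van Trees inequality [16].

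## 5 Statistical and geometric properties of optimal encoders

### 5.1 An optimal invariant statistic

Write $\ell_P(\vartheta)=P\log p_\vartheta$, and let $\hat\theta(P)$ be its maximizer. Let $F_j(P;f)$ be the coefficient of $m^{-j}$ in the expansion of the posterior mean of $f$. In a free model, an optimal invariant encoder is

$$\phi_r(P)=\Big(\hat\theta,\ \big(\partial^\alpha\ell_P(\hat\theta)\big)_{2\le|\alpha|\le r},\ \big(F_{r-1}(P;\vartheta^\alpha)\big)_{1\le|\alpha|\le r-1}\Big).\tag{3}$$

Its first $N_r$ coordinates are the classical statistic. The other $N_{r-1}$ coordinates retain everything that prediction at this accuracy needs from the higher derivatives.

### 5.2 Where the dimension comes from

In suitable coordinates $x$, the log-likelihood is a constant minus $|x|^2/2$. Its perturbations decompose into terms $|x|^{2q}\psi(x)$, where $\psi$ is a harmonic polynomial of degree $l\ge1$, or $\psi=|x|^2$ with $l=2$. Such a term changes posterior means at order $m^{-(l+q-1)}$.

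If only $L$ sizes matter, terms with smaller $q$ can cancel part of this change. The best cancellation gains exactly $\lfloor q/L\rfloor$ further powers of $1/m$. Formula (1) counts the perturbations that remain larger than order $m^{-r}$.

## 6 Applications

### 6.1 Location families

Take $k=d$, $\Theta=(0,\tfrac12)^d$, and

$$p_\theta(x)\propto\Big(1-\frac1{2d}\sum_{a=1}^d\cos2\pi(x_a-\theta_a)\Big)^{-1}.$$

The power series of $(1-t)^{-1}$ and $-\log(1-t)$ show that $p_0$ and $\log p_0$ have positive Fourier coefficients at every nonzero frequency. A relation violating (F1) or (F2) would give a nonzero polynomial vanishing on $\mathbb Z^d\setminus\{0\}$. This is impossible, so free models exist in every dimension.

### 6.2 Class proportions

Overlapping mixtures are versions of the class-proportion experiments in [1] in which an observation does not reveal its class. Put $s_a=(q_a-q_0)/p_\theta$. Then

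$$\partial^\alpha\log p_\theta=(-1)^{|\alpha|-1}(|\alpha|-1)!\,s^\alpha .$$

The vector $s$ is obtained from $(q_a/q_0)_a$ by a diffeomorphism, with inverse $q_a/q_0=1+s_a/(1-\theta\cdot s)$. Its range therefore has nonempty interior, and (F1) holds. For $d=1$, any two distinct smooth positive densities form an overlapping mixture.

## 7 Discussion

At the latent dimension $D=d$ considered in [1, Theorem 3], the best rate for regular encoders in both classes is $m^{-3/2}$ under invariance. Each further power of $1/m$ requires the dimension given by (1). The set size is useful on both sides of the bottleneck. In free models, giving it to the generator removes the $1/m$ barrier, and also giving it to the encoder asymptotically halves the dimension.

**Limitations.** Our regularity condition is stronger than the Hadamard differentiability assumed in [1], and we make no claim for nonsmooth activations. Encoders that use the set size must be smooth in $m^{-1/2}$. The constants depend on the model and the encoder, and the upper bounds exclude the boundary of the parameter space. The results concern what can be represented, and do not address training.

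**Extensions.** It remains to find the thresholds for models whose derivatives satisfy other linear relations, and for singular models such as mixtures with unknown components.

## A Background

We record the form of Laplace's method that we need. Assumption 1 holds throughout the appendices. Write $\eta=\varepsilon^2$ and

$$\Pi_{P,\varepsilon}(d\vartheta)\propto e^{\ell_P(\vartheta)/\eta}\,\pi(\vartheta)\,d\vartheta .$$

The posterior given $S_m$ is $\Pi_{P_m,m^{-1/2}}$. For $u\in H_0$, put $h_u(\vartheta)=u(\log p_\vartheta)$.

**Lemma 1.** Fix $\theta\in\Theta$. For $P$ near $P_\theta$, the maximizer $\hat\theta(P)$ is unique and smooth in $P$. There are local coordinates $\vartheta=\Psi_P(x)$, smooth in $(P,x)$, in which $\ell_P=\ell_P(\hat\theta)-|x|^2/2$.

For $f$ smooth near $\overline\Theta$, the function $\Pi_{P,\varepsilon}f$ extends smoothly to a neighbourhood of $(P_\theta,0)$. It is even in $\varepsilon$, and

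$$d_P(\Pi_{P,\varepsilon}f)[u]=\eta^{-1}\operatorname{Cov}_{\Pi_{P,\varepsilon}}(f,h_u).\tag{4}$$

*Proof.* The function $\ell_{P_\theta}$ has a unique maximum on $\overline\Theta$, at $\theta$, with negative definite Hessian. The map $P\mapsto\ell_P$ is bounded and linear into every $C^j(\overline\Theta)$. The implicit function theorem gives the claim about $\hat\theta$.

Taylor's formula gives

$$\ell_P(\hat\theta)-\ell_P(\vartheta)=\tfrac12(\vartheta-\hat\theta)^\top S(P,\vartheta)(\vartheta-\hat\theta),$$

with $S$ smooth and locally positive definite. Take $x=S^{1/2}(\vartheta-\hat\theta)$.

Now split the numerator and denominator of $\Pi_{P,\varepsilon}f$ using a smooth cutoff equal to one near $\theta$. After division by $|\varepsilon|^de^{\ell_P(\hat\theta)/\eta}$, each has the form

$$\int b(P,\varepsilon\xi)e^{-|\xi|^2/2}\,d\xi$$

plus a term whose derivatives of every order are $O(e^{-c/\eta})$. Here $b$ is smooth and compactly supported in its second argument, and $b(P,0)>0$ for the denominator. This proves smoothness and evenness. Differentiating under the integral gives (4). ∎

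Thus $F_j(P;f)$ is the Taylor coefficient of $\eta^j$ in $\Pi_{P,\varepsilon}f$. By (4), $dF_j(P;f)[u]$ is the coefficient of $\eta^{j+1}$ in the covariance. The same representation gives $\Pi_{P,\varepsilon}|\vartheta-\hat\theta|^j=O(|\varepsilon|^j)$.

## B Theory

**Theorem 1 (Optimal latent dimension).** Suppose Assumption 1 holds and the model is free or an overlapping mixture. Fix integers $r,L\ge1$ and distinct $\lambda_1,\dots,\lambda_L>0$.

**(a) Lower bound.** Every regular encoder with $D<n(r,L)$ satisfies
$$\liminf_{m\to\infty}m^{r-1/2}\Delta_m(\phi)>0.$$

**(b) Upper bound.** There is an encoder with $D=n(r,L)$, regular at almost every $\theta\in K$, such that $\Delta_m(\phi)=O(m^{-r-1/2})$. For mixtures with $L\le r$, one can take $\Delta_m(\phi)=0$.

**(c) Invariant encoders.** Every regular invariant encoder with $D<n(r,r)$ satisfies the conclusion of (a). There is an invariant encoder with $D=n(r,r)$, regular at every $\theta\in\Theta$, with error $O(m^{-r-1/2})$.

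### B.1 Sensitivity of the posterior at several set sizes

**Motivation.** We first count the perturbations of $P$ that change posterior means by more than order $\eta^r$. We do this for Gaussian posteriors and then transfer the count to the model.

**Setting.** Let $\mathcal J$ be the space of polynomials on $\mathbb R^d$ of degree at most $2r$ with no constant term. For each $l\ge1$, choose a basis of the homogeneous harmonic polynomials of degree $l$ that is orthogonal on the unit sphere. Add $|x|^2$ to the list for $l=2$. This gives $a_l$ polynomials $\psi$ of degree $l$.

By the harmonic decomposition of polynomials, the functions $|x|^{2q}\psi$ with $l+2q\le2r$ form a basis of $\mathcal J$. Assign to each the exponent

$$e(l,q)=l-1+q+\lfloor q/L\rfloor .$$

Let $A$ be the coordinate projection onto the basis elements with $e(l,q)<r$.

The sequence $q+\lfloor q/L\rfloor$ lists the nonnegative integers not congruent to $L$ modulo $L+1$. Exactly $\lceil sL/(L+1)\rceil$ of them are smaller than $s$. Hence the rank of $A$ is the first expression in (1).

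For $L=1$, the condition $e(l,q)<r$ reads $l+2q\le r$, so $n(r,1)=N_r$. For $L=r$, it reads $l+q\le r$. Since $s=\lceil s/2\rceil+\lceil(s-1)/2\rceil$, we get $n(r,r)=N_r+N_{r-1}$. Removing the ceilings in (1) changes the sum by at most $\sum_{l\le r}a_l=O(r^{d-1})$, while $N_r\asymp r^d$. This proves (2).

Let $\gamma_i=\mathcal N(0,(\eta/\lambda_i)I)$, and define a linear map on $\mathcal J$ by

$$B_\eta h=\big(\eta^{-1}\operatorname{Cov}_{\gamma_i}(f,h)\big)_{i\le L,\ f\text{ in the basis}} .$$

**Lemma 2.** As $\eta\downarrow0$, the singular values of $B_\eta$ have orders $\eta^{e(l,q)}$, one for each basis element. Moreover,

$$|B_\eta h|\ge c\,\eta^{r-1}|Ah|-C\eta^r|h|.\tag{5}$$

If $L=r$, then $B_\eta h=O(\eta^r)$ holds for a fixed $h$ exactly when $Ah=0$.

*Proof.* **Step 1: Blocks.** Basis elements with different $\psi$ are uncorrelated under each $\gamma_i$. So $B_\eta$ has one block for each $\psi$. Its entries are $\eta^{l-1+a+q}C_{(a,i),q}$, where

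$$C_{(a,i),q}=\operatorname{Cov}_{\mathcal N(0,I/\lambda_i)}\big(|x|^{2a}\psi,|x|^{2q}\psi\big).$$

Number the rows by $j=aL+i-1$, so that $a=\lfloor j/L\rfloor$.

**Step 2: Every leading principal minor of $C$ is nonzero.** For harmonic $\psi$, polar coordinates show that, up to positive row factors,

$$C_{(a,i),q}=\int_0^\infty t^q\cdot t^ae^{-\lambda_it/2}\cdot t^{l+d/2-1}\,dt .$$

A nontrivial combination of the first $s$ functions $t^ae^{-\lambda_it/2}$ has at most $s-1$ real zeros, by repeated use of Rolle's theorem. Their evaluation determinant therefore has constant nonzero sign on $0<t_1<\dots<t_s$. The same holds for $1,t,\dots,t^{s-1}$. By Andréief's identity, the leading minor of order $s$ is the integral of the product of these two determinants against a positive weight. It is therefore nonzero.

For $\psi=|x|^2$, the variable $t=|x|^2$ has density proportional to $t^{d/2-1}e^{-\lambda_it/2}$. Integration by parts gives

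$$\operatorname{Cov}\Big(\tfrac{\lambda_i}2t^{a+1}-\big(a+\tfrac d2\big)t^a,\ t^{q+1}\Big)=(q+1)\,\mathbb E\,t^{a+q+1}.$$

An invertible lower triangular row operation and a column scaling thus reduce this block to the previous form, with weight $t^{d/2}$.

**Step 3: Factorization.** By Step 2, $C=\mathsf L\mathsf U$. Here $\mathsf L$ has ones on its diagonal and zeros above it, and $\mathsf U$ is square, invertible and upper triangular. The block of $B_\eta$ equals $\mathsf L_\eta\operatorname{diag}(\eta^{e(l,q)})\mathsf U_\eta$, where

$$(\mathsf L_\eta)_{jq}=\eta^{\lfloor j/L\rfloor-\lfloor q/L\rfloor}\mathsf L_{jq},\qquad(\mathsf U_\eta)_{qq'}=\eta^{q'-q}\mathsf U_{qq'} .$$

Both matrices are polynomial in $\eta$ and injective at $\eta=0$. This gives the singular values. Since $\mathsf U_0$ is diagonal, it also gives (5).

Finally, let $L=r$. If $Ah=0$, then $h$ uses only columns with $l+q>r$, and all their entries are $O(\eta^r)$. The converse follows from (5). ∎

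For a smooth function $f$ of $\vartheta$, let $f^\circ\in\mathcal J$ consist of the terms of degrees $1,\dots,2r$ in the Taylor series of $f\circ\Psi_P$. We use the same notation for functions of $x$. Under (F1), the map $u\mapsto h_u^\circ$ is onto $\mathcal J$ at $P_\theta$, and hence uniformly onto for nearby $P$.

Given smooth functions $f_1,\dots,f_N$, put

$$Y(P,\varepsilon)=\big(\Pi_{P,\varepsilon/\sqrt{\lambda_i}}\,f_b\big)_{i\le L,\ b\le N}.\tag{6}$$

**Lemma 3.** Suppose the $f_b^\circ$ span $\mathcal J$ at $P_\theta$. Then, uniformly for $P$ near $P_\theta$ and small $\eta>0$,

$$d_PY[u]=E_{P,\eta}B_\eta h_u^\circ+O(\eta^r\|u\|),$$

where the matrix $E_{P,\eta}$ satisfies $c|v|\le|E_{P,\eta}v|\le C|v|$ for all $v$.

*Proof.* Fix $i$. Up to an exponentially small error, the posterior in the coordinates $x$ is $w\gamma_i/\omega$. Here $w$ is the transformed prior times a cutoff, $w(0)>0$, and $\omega=\int w\,d\gamma_i$.

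Under this law and under $\gamma_i$, smooth functions have standard deviation $O(\varepsilon)$. Taylor remainders beyond degree $2r$ have standard deviation $O(\varepsilon^{2r+1})$. Replacing either argument of a covariance by its Taylor polynomial therefore costs $O(\eta^{r+1})$.

Let $\mu$ be the mean of $f^\circ$ under $w\gamma_i/\omega$. The function $\tilde f=(f^\circ-\mu)w/\omega$ has mean zero under $\gamma_i$. Hence

$$\operatorname{Cov}_{w\gamma_i/\omega}(f^\circ,h_u^\circ)=\operatorname{Cov}_{\gamma_i}(\tilde f,h_u^\circ)=\operatorname{Cov}_{\gamma_i}(\tilde f^{\,\circ},h_u^\circ)+O(\eta^{r+1}\|u\|).$$

As $\eta\to0$, the linear map $f^\circ\mapsto\tilde f^{\,\circ}$ tends to truncated multiplication by $w/w(0)$, which is invertible on $\mathcal J$. So the $\tilde f_b^{\,\circ}$ span $\mathcal J$ uniformly. Expand them in the basis and apply (4). ∎

### B.2 The lower bound

**Motivation.** If the encoder has too few coordinates, we can move the sample while keeping its code exactly fixed and changing its predictive law. Integration by parts turns this motion into a bound for every measurable generator.

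**Lemma 4.** Let $r,n\ge1$. Suppose that for each $\theta\in\Theta$ there are bounded functions $g_b$ such that (6), with $f_b(\vartheta)=\int g_bp_\vartheta$, satisfies

$$|d_PY[u]|\ge c\,\varepsilon^{2r-2}|A_Pu|-C\varepsilon^{2r}\|u\|\tag{7}$$

near $(P_\theta,0)$. Here $A_P:H_0\to\mathbb R^n$ is linear, onto and continuous in $P$. Then every regular encoder with $D<n$ has $\liminf m^{r-1/2}\Delta_m>0$.

*Proof.* Fix $\theta$ at which $\phi$ is regular.

**Step 1: Directions obtained by moving observations.** For a smooth vector field $v$ compactly supported in $(0,1)^k$, define $u_v\in H_0$ by $u_v(f)=\int v\cdot\nabla f\,dP_\theta$. Only constants are annihilated by every $u_v$. The $u_v$ are therefore dense in $H_0$.

Choose $v_1,\dots,v_n$ so that the vectors $A_{P_\theta}u_{v_a}$ form a basis of $\mathbb R^n$. In the constant-rank case, also require the vectors $d_P\phi(P_\theta,0)[u_{v_a}]$ to span the range of $d_P\phi(P_\theta,0)$. Each requirement says that a polynomial in $(v_1,\dots,v_n)$ is nonzero. Each can be met by density, so both can be met together.

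Define the $C^1$ map $\zeta(x)=(\delta_x,\partial_{v_1}\delta_x,\dots,\partial_{v_n}\delta_x)\in H^{n+1}$. Let $z_*=P_\theta\zeta$, and let $\mathcal V$ be the closed span of the vectors $\zeta(x)-z_*$. Write points of $z_*+\mathcal V$ as $z=(P,U_1,\dots,U_n)$.

**Step 2: A direction invisible to the encoder.** Let $J(z,\varepsilon)$ be the $D\times n$ matrix with columns $d_P\phi(P,\varepsilon)[U_a]$. Let $\rho\le D<n$ be the largest order of a minor that does not vanish identically near $(z_*,0)$. The empty minor counts as $1$.

Some minor of order $\rho$ has a nonzero Taylor series at $(z_*,0)$. In the analytic case this is automatic. In the constant-rank case, Step 1 gives a minor that is nonzero at the point itself.

Add one column to this minor and take cofactors. This gives a smooth vector $\kappa(z,\varepsilon)\in\mathbb R^n$ with nonzero Taylor series. Each entry of $J\kappa$ is a minor of order $\rho+1$ or a determinant with a repeated row, so $J\kappa=0$.

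Let $\tau$ be the degree of the first nonzero Taylor term of $\kappa$. Uniformly for bounded $y\in\mathcal V$,

$$\kappa(z_*+\varepsilon y,\varepsilon)=\varepsilon^\tau\kappa_\tau(y)+O(\varepsilon^{\tau+1}),$$

where $\kappa_\tau$ is a nonzero continuous polynomial. The $y$-derivative of the left side is $O(\varepsilon^\tau)$.

**Step 3: The prediction changes in this direction.** Put

$$T(z,\varepsilon)=d_PY(P,\varepsilon)\Big[\sum_a\kappa_a(z,\varepsilon)U_a\Big].$$

Choose $y_0$ with $\kappa_\tau(y_0)\ne0$. By (7) and Step 1, $|T(z_*+\varepsilon y_0,\varepsilon)|\ge c\,\varepsilon^{\tau+2r-2}$ for small $\varepsilon>0$. Some component $T_{ib}$ therefore has its first nonzero Taylor term in a degree $\nu\le\tau+2r-2$. Thus

$$T_{ib}(z_*+\varepsilon y,\varepsilon)=\varepsilon^\nu\Gamma(y)+O(\varepsilon^{\nu+1})$$

uniformly for bounded $y$, with $\Gamma$ continuous and not identically zero. Choose a nonzero smooth function $\chi\ge0$ on $\mathcal V$, with bounded derivative, supported in a ball on which $\Gamma$ has a fixed strict sign.

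**Step 4: Integration by parts.** Fix this pair $(i,b)$. Set $\varepsilon=\sqrt{\lambda_i/m}$ and $y_m=(P_m\zeta-z_*)/\varepsilon$. By the Hilbert-space central limit theorem, $y_m$ converges in law to a centered Gaussian $Z$. Its covariance is injective on $\mathcal V$ because $p_\theta>0$, so it has full support. In particular, $\mathbb E[\chi(Z)\Gamma(Z)]\ne0$.

For large $m$, define a $C^1$ vector field on $\mathcal X^m$ by

$$W=\varepsilon\sum_a\beta_a(y_m)\big(v_a(x_1),\dots,v_a(x_m)\big),\qquad \beta(y)=\chi(y)\,\varepsilon^{-\tau}\kappa(z_*+\varepsilon y,\varepsilon).$$

Let $\Xi=\operatorname{div}(p_\theta^{\otimes m}W)/p_\theta^{\otimes m}$ and $\sigma_a=\operatorname{div}(p_\theta v_a)/p_\theta$. Since $P_\theta\sigma_a=0$ and $m\varepsilon^2=\lambda_i$,

$$\Xi=\sum_a\Big(d\beta_a(y_m)\big[P_m\partial_{v_a}\zeta\big]+\lambda_i\,\beta_a(y_m)\,\frac{(P_m-P_\theta)\sigma_a}{\varepsilon}\Big).$$

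The last quotient is a bounded linear function of $y_m$, and $\beta$ has bounded support. Together with Step 2, this gives $|\Xi|\le C$ uniformly in the sample and in $m$.

The field $W$ has no flux through the boundary of $\mathcal X^m$. Also, $J\kappa=0$ gives $W\cdot\nabla\phi(P_m,\varepsilon)=0$. Hence $\mathbb E_\theta[G(\phi)\Xi]=0$ for every smooth compactly supported $G$. Such functions determine finite signed measures, so the identity holds for every bounded measurable $G$.

A second integration by parts gives

$$\mathbb E_\theta[Y_{ib}\,\Xi]=-\varepsilon^{1-\tau}\,\mathbb E_\theta[\chi(y_m)T_{ib}]=-\varepsilon^{1+\nu-\tau}\big(\mathbb E[\chi(Z)\Gamma(Z)]+o(1)\big).$$

Subtract the two identities and use $|\Xi|\le C$. For all large $m$ and all bounded measurable $G$, we obtain

$$\mathbb E_\theta|Y_{ib}-G(\phi)|\ge c\,\varepsilon^{2r-1}.$$

**Step 5: Averaging over the parameter.** We have $Y_{ib}(P_m,\varepsilon)=\int g_b\,p(\cdot\mid S_m)$. Taking $G(t)=\int g_b\,d\mathcal G(t)$ bounds the expected total variation error of any generator below by $c(\theta)m^{-r+1/2}$ for large $m$, for this index $i$.

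The parameters at which $\phi$ is regular form an open set that meets the interior of $K$. Choose nearly optimal generators for each $i$ and $m$, sum their errors over $i$, and apply Fatou's lemma. ∎

**Proof of Theorem 1(a).** In a free model, (F2) provides smooth $g_b$ for which the $f_b^\circ$ span $\mathcal J$. Lemmas 2 and 3 give (7) with $A_Pu=Ah_u^\circ$. This map is onto by (F1), so Lemma 4 applies.

In an overlapping mixture, the $q_a$ are linearly independent, so we can take $f_b(\vartheta)=\vartheta_b$. Put $s=\min(r,L)$ and $F_j=F_j(P;\vartheta)\in\mathbb R^d$. Write $Y_i\in\mathbb R^d$ for the block of (6) with index $i$. Inverting the Vandermonde matrix $(\lambda_i^{-j})_{i\le s,\,j<s}$ gives constants $c_{ji}$ with

$$\sum_{i\le s}c_{ji}Y_i=\eta^jF_j+O(\eta^s),\qquad 0\le j<s.\tag{8}$$

By Lemma 1, this identity may be differentiated in $P$. It yields (7) with $r$ replaced by $s$ and $A_P=d(F_0,\dots,F_{s-1})$.

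It remains to show that $A_P$ is onto. By (F1), for each $j<s$ and $b\le d$ we can choose $u$ with $h_u^\circ=|x|^{2j}x_b$. By (4), $dF_{j'}[u]=0$ for $j'<j$, while $dF_j[u]$ is a positive multiple of $\partial_b\Psi_P(0)$. These directions give a block triangular matrix of rank $ds$. Lemma 4 applies, and $s\le r$ completes the proof. ∎

### B.3 Matching encoders

**Motivation.** The singular values identify the relevant directions at each point. The next lemma assembles them into coordinates.

**Lemma 5.** Let $Y(P,\varepsilon)\in\mathbb R^N$ be smooth near $(P_0,0)$, with $P$ in an affine Hilbert space, and let $s\ge0$ be an integer. Suppose that, uniformly near $P_0$ as $\varepsilon\downarrow0$, the largest $n$ singular values of $d_PY$ have orders $\varepsilon^{e_1},\dots,\varepsilon^{e_n}$, for integers $0\le e_a<s$. Suppose the others are $O(\varepsilon^s)$. Then, locally,

$$Y=G(\phi(P,\varepsilon),\varepsilon)+\varepsilon^sR(P,\varepsilon),$$

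where $G,R,\phi$ are smooth, $\phi$ takes values in $\mathbb R^n$, and $d_P\phi$ is onto.

*Proof.* We use induction on $s$, allowing all maps to depend smoothly on extra parameters. The case $s=0$ is trivial.

For $s\ge1$, let $\rho$ be the number of zero exponents. Then $d_PY(P,0)$ has rank $\rho$. Choose $\rho$ components $t$ of $Y$ with independent differentials. Complete them to local coordinates $(t,b)$ for $P$, depending smoothly on $\varepsilon$. In these coordinates, $Y=(t,Y'(t,b,\varepsilon))$.

A bounded invertible row operation turns its derivative into $\operatorname{diag}(I,\partial_bY')$. So $\partial_bY'$ has the remaining singular values, up to constant factors. In particular, it vanishes at $\varepsilon=0$. Writing $b_0$ for the base value of $b$, we get

$$Y'(t,b,\varepsilon)=Y'(t,b_0,\varepsilon)+\varepsilon Y''(t,b,\varepsilon)$$

with $Y''$ smooth. As a function of $b$, the map $Y''$ satisfies the hypothesis with $s-1$ and the $n-\rho$ remaining exponents, each lowered by one. Apply the induction hypothesis with $t$ as a parameter, and append the resulting coordinates to $t$. ∎

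**Proof of Theorem 1(b) and (c).** The lower bound in (c) is part (a) with $L=r$. It remains to construct the encoders.

**Step 1: Encoding in a free model.** In (6), use the monomials $\vartheta^\alpha$ with $1\le|\alpha|\le2r$. By (F1), Lemmas 2 and 3, and Weyl's inequality, $d_PY$ has $n(r,L)$ singular values of orders $\varepsilon^{2e(l,q)}$ with $e(l,q)<r$. The others are $O(\varepsilon^{2r})$. Near each $(P_\theta,0)$, Lemma 5 gives

$$Y=G(\phi,\varepsilon)+\varepsilon^{2r}R(P,\varepsilon),\qquad\phi\in\mathbb R^{n(r,L)}.\tag{9}$$

Cover a compact neighbourhood of $K$ by finitely many cubes of a fine grid. By compactness, each cube can be assigned one representation (9) that is valid within a fixed distance of all $P_\theta$ with $\theta$ in that cube.

The encoder uses the cube containing $\hat\theta(P)$. Translate the finitely many bounded code ranges so that they are disjoint. The code then identifies the cube, and the encoder is regular at every $\theta\in K$ off the faces of the grid.

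**Step 2: Decoding.** Let $\varepsilon=\sqrt{\lambda_i/m}$. Since $\delta_x$ is bounded in $H$, we have $\mathbb E_\theta\|P_m-P_\theta\|=O(m^{-1/2})$. By the bounded differences inequality, this norm exceeds any fixed positive constant with exponentially small probability. Both statements are uniform on $K$, so we may assume $P_m$ is close to $P_\theta$.

The degree-one entries of $G(\phi,\varepsilon)$ with index $i$ give an estimate $\tilde\theta=\hat\theta(P_m)+O(\varepsilon^2)$. The generator computes

$$\widehat Y=G(\phi,\varepsilon)+\varepsilon^{2r}R(P_{\tilde\theta},\varepsilon).$$

Since $R$, $\hat\theta$ and $\theta\mapsto P_\theta$ are locally Lipschitz,

$$|\widehat Y-Y|\le C\varepsilon^{2r}\big(\|P_m-P_\theta\|+\varepsilon^2\big).$$

All posterior moments of degree at most $2r$ are thus recovered with expected error $O(m^{-r-1/2})$. Uniformly in $x$, Taylor's formula gives

$$p(x\mid S_m)=\sum_{|\alpha|\le2r}\frac{\partial^\alpha p_{\tilde\theta}(x)}{\alpha!}\,\Pi_{P_m,m^{-1/2}}(\vartheta-\tilde\theta)^\alpha+O(m^{-r-1/2}).$$

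Insert the estimated moments, take the positive part, and normalize. The last two operations increase the $L^1$ error by at most a constant factor. This proves (b) for free models.

**Step 3: The invariant encoder has full rank.** Consider $\phi_r$ from (3) near the model, and define it arbitrarily elsewhere. We have

$$d\hat\theta[u]=-(\nabla^2\ell_P(\hat\theta))^{-1}\nabla h_u(\hat\theta),\qquad d\big(\partial^\alpha\ell_P(\hat\theta)\big)[u]=\partial^\alpha h_u(\hat\theta)+\nabla\partial^\alpha\ell_P(\hat\theta)\cdot d\hat\theta[u].$$

So the differential of the first $N_r$ coordinates is an invertible linear function of the Taylor coefficients of $h_u$ of degrees $1,\dots,r$.

For the other coordinates, choose $u$ with $h_u^\circ=|x|^{2(r-s)}g(x)$, where $g$ is homogeneous of degree $s\in\{1,\dots,r-1\}$. This polynomial has degree $2r-s>r$, so the first $N_r$ coordinates have zero derivative along $u$.

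Change the test functions to the basis $(\vartheta-\hat\theta)^\alpha$, with $\hat\theta$ held fixed. The coefficient of $\eta^r$ in $\operatorname{Cov}((\vartheta-\hat\theta)^\alpha,h_u)$ vanishes when $|\alpha|>s$. When $|\alpha|=s$, it equals

$$\operatorname{Cov}\big((\Psi_P'(0)\xi)^\alpha,\ |\xi|^{2(r-s)}g(\xi)\big),\qquad\xi\sim\mathcal N(0,I).$$

This pairing of homogeneous polynomials of degree $s$ is nondegenerate. Indeed, with bars denoting averages over the unit sphere, every $g\ne0$ satisfies

$$\operatorname{Cov}\big(g,|\xi|^{2(r-s)}g\big)=\mathbb E|\xi|^{2r}\;\overline{g^2}-\mathbb E|\xi|^s\,\mathbb E|\xi|^{2r-s}\;\bar g^{\,2}>0,$$

because $\overline{g^2}\ge\bar g^{\,2}$ and positive powers of $|\xi|$ are strictly positively correlated. Block triangularity now shows that $d\phi_r$ has rank $N_r+N_{r-1}$.

**Step 4: The invariant encoder determines the expansion.** Let $F=(F_j(P;\vartheta^\alpha))_{j<r,\,1\le|\alpha|\le2r}$, and take $L=r$. Lemmas 1–3 give

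$$dF[u]=0\iff d_PY[u]=O(\eta^r)\iff Ah_u^\circ=0.$$

Hence $\ker dF$ has codimension $N_r+N_{r-1}$. On this kernel, $h_u^\circ$ has no terms of degree at most $r$. Also, the last coordinates of $\phi_r$ are components of $F$. Thus $\ker dF\subseteq\ker d\phi_r$, and Step 3 shows that the kernels are equal.

This holds at every $P$ near the model. Since $\phi_r$ is a submersion, $F$ is locally a smooth function of $\phi_r$. Taylor's formula in $\varepsilon$ now gives (9) with $\phi=\phi_r$. The generator selects a local representation using $\hat\theta$, which is part of the code, and proceeds as in Step 2. This proves (c) for free models.

**Step 5: Mixtures.** The predictive density is $p_{\bar\theta}$, where $\bar\theta$ is the posterior mean. So only first moments are needed.

If $L\le r$, take $s=L$ in (8) and use the encoder

$$\Big(\eta^{-j}\sum_{i\le L}c_{ji}Y_i\Big)_{0\le j<L}.$$

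It extends smoothly to $\varepsilon=0$, where it equals the full-rank map $(F_0,\dots,F_{L-1})$. For $\varepsilon\ne0$, it determines every $Y_i$ exactly, so $\Delta_m=0$.

If $L>r$, or if invariance is required, use $(F_0,\dots,F_{r-1})$. This map has rank $dr$ by the proof of (a), and it satisfies (9). Step 2 recovers the posterior mean, and hence the predictive law, with error $O(m^{-r-1/2})$. ∎

### B.4 Generators that do not see the set size

**Theorem 2.** Suppose Assumption 1 holds and the model is free. Let $\phi$ be invariant, and let $\mathcal G$ be independent of $m$. Suppose that $P\mapsto\int g\,d\mathcal G(\phi(P))$ is $C^2$ near $P_\theta$, for every smooth $g$ and every $\theta$ in a nonempty open subset of $K$. Then

$$\liminf_{m\to\infty}\ m\int_K\mathbb E_\theta\big\|p(\cdot\mid S_m)-\mathcal G(\phi(P_m))\big\|_{\rm TV}\,\pi(\theta)\,d\theta>0 .$$

The choice $\phi=\hat\theta$, $\mathcal G(t)=P_t$ has error $O(1/m)$.

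*Proof.* Fix such a $\theta$. By (F2), choose a smooth $g$ so that $f(\vartheta)=\int gp_\vartheta$ has $\nabla f(\theta)=0$ and $\nabla^2f(\theta)=I$. Then $F_1(P_\theta;f)$ is half the trace of the inverse Fisher information, which is positive.

Put $\Lambda(P)=F_0(P;f)-\int g\,d\mathcal G(\phi(P))$. For $P_m$ near $P_\theta$, the error in predicting $g$ is

$$\Lambda(P_m)+m^{-1}F_1(P_m;f)+O(m^{-2}).$$

If $\Lambda(P_\theta)\ne0$ or $d\Lambda(P_\theta)\ne0$, the central limit theorem shows that its expected absolute value is at least $cm^{-1/2}$.

Otherwise, $|\Lambda(P_m)|\le C\|P_m-P_\theta\|^2$. For every $\delta>0$, the event $m\|P_m-P_\theta\|^2<\delta$ has probability bounded away from zero for large $m$, by the Hilbert-space central limit theorem. For small $\delta$, the error on this event is at least $F_1(P_\theta;f)/(2m)$.

Fatou's lemma gives the lower bound. The upper bound follows from Lemma 1, which gives $p(x\mid S_m)=p_{\hat\theta}(x)+O(1/m)$ uniformly in $x$ when $P_m$ is near $P_\theta$. ∎
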